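# Computing the Nucleolus of Weighted Matching Games with Nearly Concave Hubs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Könemann, Pashkovich and Toth gave a polynomial-time algorithm for the nucleolus of weighted matching games. We extend their theorem to games in which each player takes either one partner or one place at a public hub. The profit of a hub depends on its number of users through a nearly concave function. This covers general factor constraints with gaps of length at most one. It also covers games on pairs and triples in which a triple earns at most half the total of its three pairs. Allowing any fixed profit function that is not nearly concave makes the problem NP-hard.

## 1 Introduction

Suppose that people earn money by working in pairs, and that there are also workshops, owned by nobody, where larger groups can work. One workshop needs at least two people, another runs with one or with three, and in a third the return per head falls as it fills up. We ask how the total earnings should be divided.

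A *hub matching game* is given by a multigraph $G=(P\cup U,E)$ and weights $w:E\to\mathbb Q$. The nodes in $P$ are the *players* and those in $U$ are the *hubs*. Each hub $u$ has a profit function $\varphi_u:\{0,\dots,\deg u\}\to\mathbb Q\cup\{-\infty\}$ with $\varphi_u(0)=0$, given as a table. Write $d_F(v)$ for the degree of $v$ in $F\subseteq E$. For a coalition $S\subseteq P$ put

$$\operatorname{val}(S)=\max\Big\{w(F)+\sum_{u\in U}\varphi_u(d_F(u))\ :\ d_F(p)\le1\ (p\in S),\ \ d_F(p)=0\ (p\in P\setminus S)\Big\}$$

and $\nu(S)=\operatorname{val}(S)-\operatorname{val}(\varnothing)$. For $U=\varnothing$ this is the weighted matching game.

An *allocation* is a vector $x\in\mathbb R^P$ with $x(P)=\nu(P)$. The *excess* of $S$ is $x(S)-\nu(S)$. Let $X$ be a non-empty polytope of allocations. The *nucleolus* over $X$ is the unique point of $X$ whose non-decreasingly sorted list of excesses is lexicographically largest [19]. Unless stated otherwise, $X$ is the set of non-negative allocations, as in [13]. The other usual choice is the set of imputations, when it is non-empty.

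Call $\varphi$ *nearly concave* if, whenever $\varphi(i)$ and $\varphi(j)$ are finite and $j-i\ge3$, some $k$ with $i<k<j$ satisfies

$$\varphi(k)\ \ge\ \frac{(j-k)\varphi(i)+(k-i)\varphi(j)}{j-i}.$$

Concave functions are nearly concave. So is any function that is $0$ on a set of permitted sizes and $-\infty$ elsewhere, provided consecutive permitted sizes differ by at most two.

**Theorem 1.** *The nucleolus of a hub matching game with nearly concave profit functions can be computed in deterministic polynomial time. This holds over any non-empty polytope of allocations given by an explicit list of rational inequalities.*

The case $U=\varnothing$ is the main theorem of Könemann, Pashkovich and Toth [13]. Theorem 1 also reaches hypergraphs.

**Corollary 2.** *Let pairs and triples of players have non-negative rational weights, with*

$$w(pqr)\le\tfrac12\big(w(pq)+w(qr)+w(pr)\big)\quad\text{for every triple.}\tag{1}$$

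*Let $\nu(S)$ be the maximum weight of a family of disjoint pairs and triples in $S$. The nucleolus of this game can be computed in polynomial time.*

For example, $\nu(S)$ may count the nodes of a graph that can be covered by disjoint edges and triangles inside $S$. We know of no earlier polynomial algorithm for the nucleolus even in this unweighted case.

The hypotheses of both results are sharp.

**Theorem 3.** *Fix any $\varphi:\{0,\dots,k\}\to\mathbb Q\cup\{-\infty\}$ with $\varphi(0)=0$ that is not nearly concave. Computing the nucleolus is NP-hard for games whose hubs all have degree at most $k$ and use $\varphi$. It is also NP-hard for the games of Corollary 2 if $\frac12$ in (1) is replaced by any larger rational constant.*

Our approach is to separate over the linear programs of Maschler's scheme. For this we must find a coalition of minimum excess among those on which a given linear form is non-zero.

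In a matching game, the difference of two matchings splits into alternating paths and cycles. These can be exchanged independently, and each adds or removes at most two players. With hubs there is no such splitting, already for one hub with permitted sizes $\{0,2,3\}$. Our main technical result, Theorem 10, shows that a bounded exchange still exists: it suffices to change three of the players on which the form is non-zero. The number three cannot be lowered, and the statement fails for forms modulo two (Appendix B).

Section 2 describes the indecomposable exchanges and uses them to compute coalition values. Section 3 proves the exchange theorem. Section 4 computes the nucleolus.

### 1.1 Related Work

Before [13], polynomial algorithms were known for assignment games [21] and for unweighted matching games [11], among other cases; see the survey [3].

Later extensions have mostly concerned $b$-matching games, in which one player controls several edges. Könemann and Toth [14] treated graphs of bounded treewidth and introduced the linear subspace avoidance problem. Könemann, Toth and Zhou [15] proved NP-hardness for bipartite graphs with $b\equiv3$. Ebert and Ellerbrock [8] recast subspace avoidance as optimization under one non-zero constraint, and related the case $b\le2$ to shortest non-zero cycles. Aziz and Csáji [2] use this framework for the nucleon. We take the reduction in Section 4 from [14, 8]. Resources available to every coalition also appear in the flow games of [17].

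For profit functions with values in $\{0,-\infty\}$, computing $\nu$ is a weighted form of Lovász's general factor problem [16]. When gaps have length at most one, Cornuéjols [5] solved the feasibility problem, and Dudycz and Paluch [7] solved the optimization problem; see also Kobayashi [12] and Shao and Živný [20]. Packing edges and triangles goes back to [6]. Condition (1) is the maximization form of the simplex condition of Anshelevich and Karagiozova [1].

Lemma 8 and Theorem 9 below adapt the local improvement results of [7, 12] to size-dependent costs. Lemma 5 is a valued analogue of the composition theorem for delta-matroids [4]. We prove all three in full. The new ingredient needed for the nucleolus is Theorem 10.

### 1.2 Maschler's Scheme

For a polytope $Y$, let $\operatorname{Fix}(Y)$ be the family of coalitions $S$ for which $x(S)$ is constant on $Y$. Set $X_0=X$. While $X_{j-1}$ is not a single point, solve

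$$\max\{\varepsilon\ :\ x\in X_{j-1},\ \ x(S)-\nu(S)\ge\varepsilon\ \text{ for all }S\notin\operatorname{Fix}(X_{j-1})\}.\tag{$P_j$}$$

Let $\varepsilon_j$ be the optimal value and $X_j$ the set of optimal $x$. Each $X_j$ contains the nucleolus and has smaller dimension than $X_{j-1}$ [18]. So the scheme ends at the nucleolus within $|P|$ rounds.

## 2 Factors and Atoms

### 2.1 Networks

It is convenient to work with costs. A function $\psi$ is *nearly convex* if $-\psi$ is nearly concave.

A *network* is a multigraph with real edge costs $c$ and a nearly convex function $\psi_v:\{0,\dots,\deg v\}\to\mathbb R\cup\{\infty\}$ at each node. Loops count twice in degrees. An edge set $F$ has

$$\operatorname{cost}(F)=c(F)+\sum_v\psi_v(d_F(v)).$$

It is a *factor* if this cost is finite, and *optimal* if it is a factor of least cost. A *leaf* is a node of degree one. A factor *uses* a leaf if it contains the leaf's edge. We can force or forbid the use of a leaf by setting one of its two costs to $\infty$. Isolated nodes are ignored when we speak of connectivity.

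For a function $\psi$ on an integer interval we use the following terms.

- The *contact set* consists of the points where $\psi$ is finite and equals its lower convex envelope.
- A *step* is a pair of consecutive elements of the contact set. A *unit step* has length one.
- A *jump* is a pair $(j,j+2)$ with finite values and $\psi(j+1)>\frac12(\psi(j)+\psi(j+2))$.
- A *run* is a maximal sequence $j,j+2,\dots,j+2t$, with $t\ge0$, of points with finite values whose consecutive members form jumps.

**Lemma 4.** *Let $\psi$ be nearly convex.*

1. *Every step of its contact set is a unit step or a jump.*
2. *The function $\psi$ is convex along each run.*
3. *Let $\psi(0)$ be finite, let $d\le d'$ lie in one run, and let $A$ be the contact set of $\psi|_{[0,d]}$. Then the contact set of $\psi|_{[0,d']}$ is $A\cup\{d+2,d+4,\dots,d'\}$.*

*Proof.* The points skipped by a step lie strictly above its chord. This gives (1).

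Now let $(i,j)$ and $(j,k)$ each have length one or be a jump, with at least one jump, and let all three values be finite. Then $k-i\ge3$. If $\psi(j)$ were strictly above the chord from $i$ to $k$, then so would be all values between $i$ and $k$, contrary to near convexity. Hence appending a jump to a convex sequence of unit steps and jumps leaves it convex. The skipped points lie strictly above the resulting polygon. This gives (2) and (3). ∎

**Lemma 5.** *If a network has exactly two optimal factors, then they differ at no more than two leaves.*

*Proof.* We use induction on the number of *inner* edges, those with no leaf as an end. Let $F,F'$ be the optimal factors. Delete the edges on which they agree, shifting each $\psi_v$ accordingly. This creates no inner edge. The remaining graph is connected, since otherwise switching a single component would give a third optimal factor.

Suppose there is no inner edge. The graph is then a star, and we must rule out $r\ge3$ edges. If $F$ and $F'$ are both non-empty, swap one edge of each. The two new factors have the same total cost as $F$ and $F'$, so they too are optimal, a contradiction. Otherwise the two factors are the empty set and the whole star. Choose $0<k<r$ such that the cost of the centre at $k$ is on or below the chord from $0$ to $r$. A uniformly random $k$-subset of the edges has expected cost at most the optimum, again a contradiction.

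Now let $e$ be an inner edge, say $e\in F'\setminus F$. Cut it into two edges $e',e''$ ending in new leaves. This lowers the number of inner edges. Each factor has a state in $\{00,01,10,11\}$ recording its use of $e',e''$. Perturb the other edge costs slightly, so that each feasible state has a unique cheapest factor. For the states $00$ and $11$ these are still $F$ and $F'$.

If neither mixed state is feasible, choose $c(e')$ so that $F$ and $F'$ tie, and apply induction. Otherwise let $F''$ be the cheapest factor in a mixed state, say $10$. Forbid $e''$ and choose $c(e')$ so that $F$ and $F''$ tie. They differ at the new leaf of $e'$, so by induction they differ at no more than one old leaf. Forcing $e'$ and adjusting $c(e'')$ gives the same conclusion for $F''$ and $F'$. ∎

Suppose that some leaves are designated as *ports*. Associate with each factor the point (number of ports used, cost). Call the costs *generic* if distinct factors give distinct points, and no three points with distinct first coordinates are collinear. Genericity fails only on finitely many hyperplanes in the space of edge costs. Their normals have the form

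$$\chi_{F_1}-\chi_{F_2}\quad(j_1=j_2),\qquad (j_3-j_2)\chi_{F_1}-(j_3-j_1)\chi_{F_2}+(j_2-j_1)\chi_{F_3}\quad(j_1<j_2<j_3),\tag{2}$$

where $F_i$ uses $j_i$ ports. These vectors are non-zero. They are orthogonal to the vector that counts the ports on each edge.

**Lemma 6.** *Let $g(j)$ be the least cost of a factor using exactly $j$ ports, attained by $F_j$. Let $B$ be the contact set of $g$. Every step of $B$ has length at most two.*

*If the costs are generic and $(j,j')$ is a step, then $F_j$ and $F_{j'}$ become the only two optimal factors when a suitable common price is charged for each port. For a step of length two they differ at two ports and no other leaf. For a unit step they differ at one port and at most one other leaf.*

*Proof.* For generic costs, choose the price that makes this edge of the envelope horizontal, and apply Lemma 5. For arbitrary costs, the contact set of a sufficiently small generic perturbation is a subset of $B$ with the same endpoints. ∎

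### 2.2 Atoms

A network is *based* if $\psi_v(0)=0$ and $\psi_v(\deg v)<\infty$ for every node. Then the empty set and the full edge set are both factors.

Any two factors $F,F'$ of a network define a based *difference network* on the edge set $F\triangle F'$, as follows.

- Edges of $F'\setminus F$ keep their costs. Edges of $F\setminus F'$ have their costs negated.
- At each node $v$, pair as many ends of edges in $F\setminus F'$ as possible with ends of edges in $F'\setminus F$. Move each pair to a new node of degree two with costs $(0,\infty,0)$.
- The remaining $|d_{F'}(v)-d_F(v)|$ ends stay at $v$. Its function becomes $j\mapsto\psi_v(d_F(v)\pm j)-\psi_v(d_F(v))$, where the sign is that of $d_{F'}(v)-d_F(v)$.

If $Z$ is a factor of the difference network, then $F\triangle Z$ is a factor of the original network, of cost $\operatorname{cost}(F)+\operatorname{cost}(Z)$.

In a based network, a non-negative combination $\sum_i\lambda_iF_i$ of factors *dominates* a factor $F$ if

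$$\sum_i\lambda_i\chi_{F_i}=\chi_F\qquad\text{and}\qquad\sum_i\lambda_i\operatorname{cost}(F_i)\le\operatorname{cost}(F).$$

A non-empty factor is an *atom* if no combination of its proper subfactors dominates it. Atoms are connected. By induction on size, every factor is dominated by a combination of atoms. Changing the edge costs does not change which factors are atoms.

**Lemma 7.** *In a based network the following hold.*

1. *If $W$ is an atom, the edge costs can be changed so that $W$ has cost zero and each of its non-empty proper subfactors has positive cost.*
2. *Suppose all factors have non-negative cost. An inclusion-minimal member of the family of cheapest factors containing a given edge is an atom.*

*Proof.* (1) Consider the cone generated by $(0,1)$ and the vectors $(\chi_F,\operatorname{cost}(F))$ for non-empty factors $F\subseteq W$. It is pointed. The generator for $W$ is not a non-negative combination of the others, so it spans an extreme ray containing no other generator. Take a linear functional that vanishes on this ray and is positive on the other generators. Scaled to have value $1$ on $(0,1)$, it gives the new costs.

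(2) In a dominating combination of proper subfactors, those containing the given edge have total weight one, and each costs more than the chosen factor. The others have non-negative cost. This is impossible. ∎

For a factor $F$ of a based network, let $A_v(F)$ be the contact set of $\psi_v|_{[0,d_F(v)]}$. Call $v$ *special in $F$* if $d_F(v)$ is not in the run of $0$. By Lemma 4, this holds exactly when $A_v(F)$ has a unit step. Nodes of odd degree in $F$ are special.

In the difference network of $F$ and $F'$, the special nodes of the full edge set are exactly the original nodes $v$ for which $d_F(v)$ and $d_{F'}(v)$ lie in different runs. We say that these nodes *change run*. If $F,F'$ are the only two optimal factors, then the full edge set of their difference network is an atom.

**Lemma 8.** *An atom $W$ has at most two special nodes. If it has two, both have odd degree in $W$. If it has exactly one, say $y$, then $1\in A_y(W)$.*

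*Proof.* Delete the edges outside $W$ and choose costs as in Lemma 7(1). By Lemma 5, the number $\ell$ of leaves is at most two.

Let $y$ be any node of degree $r\ge2$, and put $A=A_y(W)$. *Open* $y$, that is, replace it by $r$ ports of zero cost, one for each edge end. Perturb the edge costs, keeping $c(W)$ fixed, so that the opened network is generic and the strict inequalities of Lemma 7(1) persist. This is possible because no vector in (2) is parallel to $\chi_W$.

Let $g$, $B$ and $F_j$ be as in Lemma 6. Then $F_0=\varnothing$ and $F_r=W$. The sum $\psi_y(j)+g(j)$ is zero for $j\in\{0,r\}$ and positive otherwise. At a point of $A\cap B$, both functions lie on or below their chords from $0$ to $r$. Hence $A\cap B=\{0,r\}$.

Both sets have steps of length at most two. So for $r\ge3$ they alternate on $\{1,\dots,r-1\}$. For every $r\ge2$, the only possible unit steps are therefore $(0,1)$ and $(r-1,r)$, and each belongs to at most one of $A,B$. Write $u(\cdot)$ for the number of unit steps. Each of the $\ell$ leaves must change somewhere along the chain $(F_j)_{j\in B}$. By Lemma 6,

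$$u(A)+u(B)\le2,\qquad \ell\le u(B).\tag{3}$$

We treat the three values of $\ell$ in turn.

**Case $\ell=2$.** By (3), $u(A)=0$ for every choice of $y$. So the two leaves are the only special nodes. Applying this to a difference network gives the following fact.

(a) *If the only two optimal factors of a network differ at two leaves, then no other node changes run.*

**Case $\ell=1$.** Suppose a non-leaf $y$ is special. Then $u(A)=u(B)=1$. The unit step of $B$ changes a port and the leaf of $W$. Every other step changes two ports. By (a), every node of $W$ other than $y$ and the leaf stays in the run of $0$ along the whole chain. So $W$ has at most two special nodes. Together with (a), this gives a second fact.

(b) *If the only two optimal factors of a network differ at a leaf, then at most one other node changes run.*

**Case $\ell=0$.** If $y$ is special, then $u(B)\le1$. By (a), steps of length two change the run of no node other than ports. By (b), a unit step changes the run of at most one such node. So there is at most one special node besides $y$.

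Finally, let $y$ be a special node of even degree. Then $u(A)$ is even and positive, so $u(A)=2$ and $1\in A$. Also $u(B)=0$, and by (a) no other node is special. The remaining claims follow, because the number of nodes of odd degree is even. ∎

### 2.3 Computing an Optimal Factor

**Theorem 9.** *Given a network with rational data, one can find an optimal factor, or decide that there is no factor, in polynomial time.*

*Proof.* First suppose that each node $v$ is restricted to degrees $l,l+2,\dots,l+2t$ within one run. We reduce this case to minimum-cost perfect matching [9] with a Tutte-type gadget.

Create a vertex for every edge end, and join the two ends of each edge $e$ at cost $c(e)$. For node $v$, add $\deg v-l-2t$ single vertices and $t$ pairs of vertices. Join all of these to all ends at $v$ at cost zero. Join the two vertices of the $i$th pair at cost $\psi_v(l+2i)-\psi_v(l+2i-2)$.

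If a perfect matching uses $i$ of these pair edges, then it selects $l+2i$ edge ends at $v$. By Lemma 4(2), the first $i$ pair edges are a cheapest choice. So the gadget reproduces the costs up to an additive constant.

Next suppose that we know an optimal factor $F$ of a network. We show how to *flip* a leaf, that is, find a cheapest factor among those that differ from $F$ at this leaf. Choose such a factor $F'$ with $F\triangle F'$ minimal. By Lemma 7(2), the full edge set of their difference network is an atom. By Lemma 8, at most one node besides the leaf changes run. Try every choice of this node and of its new degree, restrict all other nodes to their current runs, and use the gadget.

For the general problem, cut every edge into two halves ending in new leaves, and assign its cost to one half. The result is a disjoint union of stars, which we optimize by sorting. Restore the edges one at a time, maintaining an optimal factor.

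If the current factor uses both halves of the next edge or neither, it remains optimal. Otherwise, fix one half and flip the other, in both possible ways. This gives the cheapest factor using both halves and the cheapest using neither. Keep the better one. If neither exists, there is no factor. ∎

## 3 An Exchange Theorem

In a based network, designate some leaves as *terminals*, and give each terminal a non-zero real *label*. The label of a factor is the sum of the labels of the terminals it uses.

**Theorem 10.** *Let $E$ be the edge set of a based network in which all factors have non-negative cost. If $E$ has non-zero label, then some factor with at most three terminals has non-zero label and cost at most $\operatorname{cost}(E)$.*

We will use the following *linearization* of a based network with edge set $E$. Put $A_v=A_v(E)$. Replace $\psi_v(j)$ by $j\psi_v(\deg v)/\deg v$ for $j\in A_v$, and by $\infty$ otherwise. Then move these linear terms into the edge costs.

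The factors are now the edge sets with all degrees in the sets $A_v$, and their cost is a linear function $c$. No cost has decreased, and the cost of $E$ is unchanged.

The next lemma handles the interaction of an atom with a trail.

**Lemma 11.** *Consider a based network in which all factors have non-negative cost, with exactly two terminals $\alpha,\beta$. Suppose its edge set is a disjoint union $E=W\cup C$ with the following properties.*

- *$W$ is an atom with a special node.*
- *$C$ is connected, contains the edges of $\alpha$ and $\beta$, and shares a node with $W$.*
- *For every node $v\ne\alpha,\beta$, the degrees $d_W(v)$ and $d_E(v)$ lie in the same run.*

*Then some factor with exactly one terminal has cost at most $\operatorname{cost}(E)$.*

*Proof.* By Lemma 4(3), for each non-terminal $v$,

$$A_v(E)=A_v(W)\cup\{d_W(v)+2,\dots,d_E(v)\}.$$

Linearize the network. The factor $W$ remains an atom. Indeed, up to a change of edge costs, we have kept its cost fixed and only raised the costs of its proper subfactors.

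In this proof, *special* means special in $W$. Call the other non-terminal nodes *ordinary*. They permit exactly the even degrees. A special node $y$ is *free* if $1\in A_y$. If $y$ is not free, then $2\in A_y$. By Lemma 8, there is either one special node, which is free, or there are two, both of odd degree in $W$ and in $E$.

A trail whose inner nodes are all ordinary can be *contracted*, that is, replaced by one edge of the same total cost. Every factor of the resulting based network gives a factor of the old one with the same cost.

**Claim 1.** *The lemma holds if a trail with ordinary inner nodes joins a terminal to a free node.*

Contract the trail, so that the terminal, say $\alpha$, is adjacent to the free node $y$. By Lemma 7(2), some atom containing the edge $\alpha y$ has cost at most $c(E)$. Both $\alpha$ and $y$ are special in this atom. By Lemma 8 it does not use $\beta$. This proves Claim 1.

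**Claim 2.** *The lemma holds if two edge-disjoint trails with ordinary inner nodes join $\alpha$ and $\beta$ to the same non-free special node $y$.*

Contract both trails. Let the resulting edges have costs $c_\alpha\le c_\beta$. Together they form a factor, so $c_\beta\ge0$. The degree $r$ of $y$ is odd and at least three. Let $E'$ consist of all the other edges, so that $c(E)=c(E')+c_\alpha+c_\beta$.

If $c(E')<0$, then $E'$ is not a factor, so $r-2\notin A_y$. Hence $r-1\in A_y$, and $E'$ together with the edge of $\alpha$ is the required factor.

Suppose $c(E')\ge0$. In the network on $E'$, open $y$ into $r-2$ ports, and let $g$ and $B$ be as in Lemma 6. We have $g(0)=0$ and $g(r-2)\le c(E')$. Thus $g(j)\le c(E')$ for all $j\in B$.

Some $j\in B$ satisfies $j+1\in A_y$. Suppose not. Then for every even $j\in B$ with $j\le r-3$ we obtain in turn

$$j+1\notin A_y,\qquad j+2\in A_y,\qquad j+1\notin B,\qquad j+2\in B.$$

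Since $r-2$ is odd and is the largest element of $B$, we again have $j+2\le r-3$. Starting from $j=0$, this would continue forever.

For such a $j$, add the edge of $\alpha$ to $F_j$. The result is a factor of cost at most $c(E')+c_\alpha\le c(E)$. This proves Claim 2.

It remains to find suitable trails. The only nodes of odd degree in $C$ are $\alpha$ and $\beta$, so $C$ is a trail from $\alpha$ to $\beta$. Since $W$ is connected, it can be partitioned into trails with special ends and ordinary inner nodes. Call these trails *links*.

If $C$ visits a special node, let $T_\alpha$ be its initial segment up to the first special node. Let $T_\beta$ be its final segment from the last special node. Otherwise, $C$ meets some link at an ordinary node $z$. In that case cut both $C$ and the link at $z$, and join each half of $C$ to a different half of the link. Call the resulting trails $T_\alpha$ and $T_\beta$.

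In either case we have edge-disjoint trails with ordinary inner nodes, from $\alpha$ and $\beta$ to special nodes $y$ and $y'$. By the two claims, we may assume that $y\ne y'$ and that neither is free. In particular, $T_\alpha$ and $T_\beta$ use no edge of a closed link.

The number $h$ of links between $y$ and $y'$ is odd. Each closed link is a factor, and so is each union of two $y$–$y'$ links. If $h\ge3$, give weight $1$ to each closed link and weight $1/(h-1)$ to each such union. This combination dominates $W$, which is impossible. Hence $h=1$.

Let $F_\alpha$ consist of $T_\alpha$ and all closed links at $y$. Its degree at $y$ is $d_W(y)$, so it is a factor. Define $F_\beta$ in the same way at $y'$.

The edges outside $F_\alpha\cup F_\beta$ have even degree at every node, so they split into cycles. No special node is free, so each of these cycles is a factor and has non-negative cost. Therefore $c(F_\alpha)+c(F_\beta)\le c(E)$. Both terms are non-negative, so either factor will do. ∎

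*Proof of Theorem 10.* The components of $E$ are factors of non-negative cost, and one of them has non-zero label. So we may assume that $E$ is connected.

Call a factor *light* if it costs at most $\operatorname{cost}(E)$. Suppose, for a contradiction, that every light factor with at most three terminals has label zero. Then $E$ has at least four terminals, and no light factor has exactly one.

**No light factor has exactly three terminals.** Suppose $F$ is such a factor. Its three labels are non-zero and sum to zero, so any one or two of them have non-zero sum. Dominate $F$ by a combination of atoms. Each atom uses at most two terminals, so those that use a terminal have total weight at least $3/2$. All costs are non-negative, so one of these atoms is light. Its label is non-zero, a contradiction.

**A chain of factors.** Call a factor $Q$ *closed* if no factor containing $Q$ is cheaper. Closed factors are light.

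For closed $Q$, the *residual network* has edge set $E\setminus Q$ and functions $j\mapsto\psi_v(d_Q(v)+j)-\psi_v(d_Q(v))$. It is based, and all its factors have non-negative cost. Given $e\notin Q$, let $Q'$ be inclusion-minimal among the cheapest factors containing $Q\cup\{e\}$. Then $Q'$ is closed. By Lemma 7(2), $Q'\setminus Q$ is an atom of the residual network.

Start with $Q_0=\varnothing$ and apply this construction repeatedly. The first time, take $e$ to be the edge of a terminal. Afterwards, take $e$ to share a node with the current factor. Stop as soon as more than two terminals are used. This gives closed factors

$$Q_0\subset Q_1\subset\dots\subset Q_k,\qquad W_i=Q_i\setminus Q_{i-1}.$$

Each $W_i$ is connected, and for $i\ge2$ it shares a node with $Q_{i-1}$.

An atom uses at most two terminals, and no $Q_i$ uses exactly one or exactly three. Hence $k\ge2$, the atoms $W_1$ and $W_k$ each use two terminals, and the other $W_i$ use none. Let $\alpha,\beta$ be the terminals of $W_k$.

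**Going back down the chain.** For $i=k-1,k-2,\dots,1$, we construct a connected set $C\subseteq E\setminus Q_i$ with the following properties.

1. The terminals of $C$ are $\alpha$ and $\beta$, and $C$ shares a node with $Q_i$.
2. The set $Q_i\cup C$ is a light factor.
3. At each non-terminal node, the degrees of $Q_i$ and $Q_i\cup C$ lie in the same run.

For $i=k-1$ take $C=W_k$. Property 3 follows from Lemma 8, since $\alpha$ and $\beta$ are the two special nodes of this atom.

Suppose that we have $C$ for some $i\ge2$. We work in the residual network of $Q_{i-1}$ and distinguish three cases.

- *$W_i$ and $C$ share no node.* Removing $W_i$ from $Q_i\cup C$ leaves a factor and does not raise the cost. The same $C$ works for $i-1$.
- *They share a node, and $W_i$ has no special node.* Then $W_i\cup C$ works for $i-1$.
- *They share a node, and $W_i$ has a special node.* Apply Lemma 11 to the residual network restricted to $W_i\cup C$. Adding $Q_{i-1}$ to the resulting factor gives a light factor with exactly three terminals. So this case cannot occur.

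We thus reach $i=1$. By Lemma 8 and property 3, the light factor $H=W_1\cup C$ has no special nodes other than its four terminals.

Restrict the network to $H$ and linearize it. Every subset with even degrees at the non-terminal nodes is then a factor. The sets $W_1$ and $C$ are trails that share a node. Cutting them there partitions $H$ into four trails, one from each terminal to that node.

Two of the four labels have the same sign. The union of the corresponding two trails is a factor with non-zero label. Its complement in $H$ is also a factor, and so has non-negative cost. The union is therefore light, a contradiction. ∎

## 4 Computing the Nucleolus

We now return to a hub matching game with nearly concave profit functions.

**Lemma 12.** *Coalition values can be computed in polynomial time. Moreover, given $x,a\in\mathbb Q^P$ with $a\ne0$, one can find in polynomial time a coalition of minimum excess among those with $a(S)\ne0$.*

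*Proof.* Turn $G$ into a network. Give each edge the cost $-w(e)$ and each hub the function $-\varphi_u$. Join each player $p$ to a new leaf $\ell_p$ by an edge of cost $-x_p$. A player costs $0$ at degrees zero and one, and $\infty$ at larger degrees. The new leaves cost $0$.

For a factor $F$, let $S(F)$ be the set of players $p$ such that $F$ does not use $\ell_p$. The least cost of a factor with $S(F)=S$ is

$$x(S)-\nu(S)-x(P)-\operatorname{val}(\varnothing).$$

Fixing the leaves $\ell_p$ and applying Theorem 9 therefore computes $\operatorname{val}(S)$, and hence $\nu(S)$.

Compute an optimal factor $F_0$, and put $S_0=S(F_0)$. If $a(S_0)\ne0$, we are done. Otherwise, let $F$ be a cheapest factor with $a(S(F))\ne0$. All factors of the difference network of $F_0$ and $F$ have non-negative cost.

As terminals of this network, take the leaves $\ell_p$ with $p\in S_0\triangle S(F)$ and $a_p\ne0$. Label $\ell_p$ by $a_p$ if $p\notin S_0$, and by $-a_p$ if $p\in S_0$. A factor $Z$ then has label $a(S(F_0\triangle Z))$. By Theorem 10, we may choose $F$ so that $S_0\triangle S(F)$ contains at most three players with $a_p\ne0$.

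Enumerate all sets $R$ of at most three such players for which $a(S_0\triangle R)\ne0$. For each $R$, fix the leaves $\ell_p$ with $a_p\ne0$ according to $S_0\triangle R$, leave the others unrestricted, and apply Theorem 9. The best of these $O(|P|^3)$ solutions gives the required coalition. ∎

*Proof of Theorem 1.* We use two consequences of the ellipsoid method [10, Chapter 6]. Suppose a rational polyhedron is defined by inequalities of polynomial encoding length and has a polynomial-time separation algorithm. Then one can optimize a linear function over it, and compute its affine hull, in polynomial time.

Suppose that we have computed $\varepsilon_1,\dots,\varepsilon_{j-1}$ and, for each $i\le j$, a basis of the linear space parallel to $X_{i-1}$. A coalition lies outside $\operatorname{Fix}(X_{i-1})$ exactly when $a(S)\ne0$ for some vector $a$ of this basis. So Lemma 12, applied to each basis vector, finds the minimum excess outside $\operatorname{Fix}(X_{i-1})$ at any given $x$. Doing this for all $i\le j$ and checking the inequalities of $X$ separates over $(P_j)$. Once $\varepsilon_j$ is known, it also separates over $X_j$. We can thus compute $\varepsilon_j$ and the next basis.

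It remains to bound the encoding lengths uniformly over the rounds. Consider the polyhedron in the variables $(x,t_1,\dots,t_j)$ given by

$$x\in X,\qquad x(S)-t_i\ge\nu(S)\quad\text{for }i\le j\text{ and }S\notin\operatorname{Fix}(X_{i-1}).$$

The encoding length of each inequality is bounded by a fixed polynomial in the input size. The vector $(\varepsilon_1,\dots,\varepsilon_j)$ is the lexicographic maximum of $(t_1,\dots,t_j)$ over this polyhedron, and it is attained at a vertex. Hence all the $\varepsilon_i$, and with them the computed bases, have uniformly polynomial encoding length.

After at most $|P|$ rounds the affine hull is a single point, which is the nucleolus. ∎

Corollary 2 and Theorem 3 are proved in Appendix A.

**Open Questions.** Our algorithm uses the ellipsoid method, and a combinatorial algorithm for games with hubs would be of interest. All our players have capacity one. It is natural to ask whether nearly concave hubs can be combined with players of capacity two; capacity three is NP-hard already without hubs [15].

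## Appendix A. Omitted Proofs

*Proof of Corollary 2.* Represent each pair by an edge between its players. For each triple $pqr$, add a hub adjacent to its three members. Give the edge from this hub to $p$ the weight

$$\tfrac12\big(w(pq)+w(pr)-w(qr)\big),$$

and define the other two weights symmetrically. Give the hub the profits

$$\varphi(0)=\varphi(2)=0,\qquad\varphi(1)=-\infty,\qquad\varphi(3)=w(pqr)-\tfrac12\big(w(pq)+w(qr)+w(pr)\big).$$

A hub serving two players earns the weight of their pair, and a hub serving all three earns $w(pqr)$. So the hub matching game has the same coalition values. Condition (1) says that $\varphi(3)\le0$, which makes $\varphi$ nearly concave. Apply Theorem 1. ∎

*Proof of Theorem 3.* The entries of the nucleolus sum to $\nu(P)$, so it suffices to show that $\nu(P)$ is NP-hard to compute.

Let $i<j$ violate near concavity. Put $r=j-i\ge3$ and $s=(\varphi(j)-\varphi(i))/r$. Choose a rational $\delta>0$ so small that

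$$\varphi(i+t)-\varphi(i)-st+\delta t<0\qquad\text{for }0<t<r.$$

Take an instance of the NP-complete problem Exact Cover by $r$-Sets, and make its elements players. For each of its $M$ sets, add a hub joined to the $r$ elements of the set by edges of weight $\delta-s$. Also join this hub to $i$ private players by edges of a large constant weight $\Lambda$.

For $\Lambda$ large enough, every optimal solution uses all private edges. Beyond $i\Lambda+\varphi(i)$, a hub then earns $r\delta$ if it serves all its elements, zero if it serves none, and a negative amount otherwise. Hence

$$\nu(P)=M\big(i\Lambda+\varphi(i)\big)+r\delta\,m^*,$$

where $m^*$ is the maximum number of pairwise disjoint sets. This decides the instance.

For the second statement, let the constant be $\frac12+\delta$ with $\delta>0$. Given a graph on $n$ nodes, assign weight $2$ to its edges, weight $3+6\delta$ to its triangles, and weight $0$ to all other pairs and triples. Then $\nu(P)=(1+2\delta)n$ exactly when the nodes can be partitioned into triangles, which is NP-complete to decide. ∎

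## Appendix B. Examples for the Exchange Theorem

**Three terminals are needed.** Take a star whose centre has cost $0$ at degrees $0,2,3$ and cost $\infty$ at degree $1$. Give its edges the costs $2,2,-1$ and its leaves the labels $1,1,-1$. All factors have non-negative cost. The full star has label $1$ and cost $3$. The only other factor with non-zero label consists of the first two edges, and it costs $4$.

**Labels modulo two do not work.** Take a star with $2t+1$ edges of cost zero, whose centre permits exactly the degrees $0,2,\dots,2t,2t+1$, at cost zero. Label every leaf by $1$ modulo $2$. The only factor with non-zero label is the full star, however large $t$ is.
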